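# A Sharp Trade-off between Convergence Rate and Disturbance Gain for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Er, Trimpe and Muehlebach showed that a convergent algorithm keeps its rate under disturbances, with a gain that is exponential in its settling time $K$. We determine how far this can be improved for gradient descent on a smooth, possibly nonconvex loss. Suppose that the Hessian is $M$-Lipschitz and that gradient descent halves its distance to the minimizer within $K$ steps from every initial point. Under disturbances of size $\delta$, the worst-case halving time is $\Theta(M^2K^4/\log^2(1/\delta))$ for all $\delta$ between $e^{-cK}$ and $(MK)^{-8}$. Preserving the rate therefore requires an exponential gain. A polynomial gain is possible, but it turns $K$ into $K^4$, up to logarithms. Under zero-mean noise of variance $\sigma^2$, the best algorithm of any kind needs $\sigma^2M^4K^7$ gradient samples, up to a logarithmic factor.

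## 1. Introduction

Convergence proofs usually assume exact updates, whereas implementations round, sample and communicate. A theorem that converts a nominal convergence rate into a guarantee under such disturbances saves a separate analysis of each implementation. Its usefulness depends on how much is lost in the conversion.

Er, Trimpe and Muehlebach [8] give such a theorem. If an $L_f$-Lipschitz iteration converges at rate $\tau$, with no overshoot after $K$ steps, then its disturbed iterates satisfy

$$|z_k-x_*|\le c_0\tau^k|z_0-x_*|+L_V\sum_{j<k}\tau^{k-1-j}|e_j|. \tag{1.1}$$

The rate is preserved, but their proof gives $L_V=(L_f/\tau)^K$ [8, Theorem 3.1 and Proposition 4.2]. Their stochastic estimate also has a constant exponential in $K$, although it assumes that the iteration has a bounded second derivative [8, Theorem 3.6].

We study this loss for gradient descent under the stronger smoothness assumption. Our first result gives the worst-case convergence time under bounded disturbances, up to absolute constants. Our second gives the number of noisy gradients needed by the best possible algorithm, up to a logarithmic factor. The table compares the answers with the classical bounds for strongly convex losses.

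| What is known about the loss | Steps under disturbances of size $\delta$ | Samples under noise of variance $\sigma^2$ |
|---|---|---|
| Strongly convex, condition number $K$ | $O(K)$ | $O(K+\sigma^2K^2)$ |
| Gradient descent halves every distance in $K$ steps | $\Theta\big(M^2K^4/\log^2(1/\delta)\big)$ | $\tilde\Theta(\sigma^2M^4K^7)$ |

The slowdown is caused by a disturbance that is constant in time. It also occurs in two of the settings that motivate [8].

**Application: Event-Based Communication.** An exponentially small transmission threshold can already destroy the nominal rate.

**Application: Algorithmic Stability.** Replacing one of exponentially many data points can move the iterates by a constant long after the original run has converged.

### 1.1. Related Work

Besides [8], the closest work is by Kale, Lee, De Sa, Sekhari and Sridharan [9]. They use a converse Lyapunov theorem to pass from gradient flow to stochastic gradient descent, assuming regularity of the Lyapunov function. We assume regularity only of the loss. A Polyak–Łojasiewicz inequality gives robustness directly [10, 15], and lower bounds under such inequalities appear in [11]. Our hypothesis allows overshoot and is weaker.

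Our construction starts from the zero-chains of Carmon, Duchi, Hinder and Sidford [4], who also hide a minimizer near the starting point. We use the randomized oracles and rotations of Arjevani et al. [3]. With a Lipschitz Hessian, finding an $\varepsilon$-stationary point takes on the order of $\varepsilon^{-7/2}$ samples [2, 5]. Those lower bounds do not apply here, because exact gradient descent is itself slow on a long chain. The new step is to make *every* exact trajectory fast while keeping the chain hard under small errors. This is the reverse of the effect in [7], where noise speeds up gradient descent.

To do so we use contraction followed by expansion, a mechanism known from delayed loss of stability [12] and as an obstruction to shadowing [6]. The upper bound uses finite-time shadowing; see [14], and [13] for its use in optimization. Our weighted estimate for it is a discrete relative of the convexity method of Agmon and Nirenberg [1].

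**Outline:** Section 2 defines the setting and Section 3 states the results. Section 4 proves the deterministic bounds, Section 5 treats the applications, and Section 6 concludes. The stochastic bounds are proved in Appendix A.

## 2. Preliminaries and Problem Setup

### 2.1. Definitions

For a loss $\ell:\mathbb R^d\to\mathbb R$, put $f(x)=x-\nabla\ell(x)$. The nominal and disturbed dynamics are

$$x_{k+1}=f(x_k),\qquad z_{k+1}=f(z_k)+e_k .$$

Vector norms are Euclidean, and $\|\cdot\|$ is the operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 2.1.** The loss is twice differentiable, $\|\nabla^2\ell\|\le1$, and $\nabla^2\ell$ is $M$-Lipschitz, where $M\ge1$.

We take the initial distance to the minimizer to be at most one. This is a choice of units. For an $L$-smooth loss with $L_2$-Lipschitz Hessian, step size $1/L$ and initial distance $D$, one can take $M=\max\{1,L_2D/L\}$.

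### 2.2. Nominal Convergence

**Assumption 2.2.** There are a point $x_*$ and an integer $K\ge2$ such that

$$|f^k(x)-x_*|\le\tfrac12|x-x_*|\qquad\text{for all }x\in\mathbb R^d\text{ and }k\ge K.$$

Let $\mathcal L(K,M)$ be the class of losses, in all dimensions, that satisfy both assumptions. They satisfy the hypotheses of [8, Theorem 3.1] with $L_f=2$ and $\tau=2^{-1/(2K)}$, so (1.1) holds with $L_V=2^{K+1/2}$.

A nominal step lowers $\ell$ by at least $\frac12|\nabla\ell|^2$. Hence $x_*$ is a global minimizer. Write $E(x)=\ell(x)-\ell(x_*)$. Cauchy–Schwarz gives $\frac12|x-x_*|\le|f^K(x)-x|\le\sqrt{2KE(x)}$, and therefore

$$\frac{|x-x_*|^2}{8K}\le E(x)\le\frac{|x-x_*|^2}{2}. \tag{2.1}$$

A disturbed step $s=z_{k+1}-z_k$ changes $\ell$ by at most $\langle e_k,s\rangle-\frac12|s|^2\le|e_k|^2-\frac14|s|^2$. Call $z_k,\dots,z_{k+K}$ a *window*, and let $S=\sum_{j=k}^{k+K-1}|z_{j+1}-z_j|$ be its length. With $\bar e=\sup_j|e_j|$, we obtain

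$$E(z_{k+K})\le E(z_k)-\frac{S^2}{4K}+K\bar e^{\,2}. \tag{2.2}$$

## 3. Main Results

Define the worst-case halving time under disturbances by

$$\mathsf T(\delta)=\sup\ \inf\{k:|z_k-x_*|\le\tfrac12\}.$$

The supremum is over $\ell\in\mathcal L(K,M)$, initial points with $|z_0-x_*|\le1$, and disturbances with $\bar e\le\delta$.

**Theorem 3.1.** *There are absolute constants $c_\star,c>0$ such that, whenever $e^{-c_\star K}\le\delta\le(MK)^{-8}$,*

$$c\,\frac{M^2K^4}{\log^2(1/\delta)}\ \le\ \mathsf T(\delta)\ \le\ 576\,\frac{M^2K^4}{\log^2(1/\delta)}.$$

*The lower bound is attained with a constant disturbance and a $C^\infty$ loss for which $|f^k(x)-x_*|\le Ce^{-k/K}|x-x_*|$ for all $x$ and $k$.*

**Remark 3.2.** Since $f$ is $2$-Lipschitz, $\mathsf T(\delta)\le2K$ for $\delta\le4^{-K-1}$. At $\delta=e^{-c_\star K}$ the time is already of order $M^2K^2$. Thus an accuracy of $\Theta(K)$ bits is necessary and sufficient to retain the nominal time in the worst case.

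The exponents have a simple explanation. Put $\lambda=\log(1/\delta)$. A disturbed trajectory can be slow only if no nominal trajectory follows it. This requires the Hessian to change by about $\lambda/K$ within $K$ steps, and hence a speed of about $\lambda/(MK^2)$. Each step lowers the loss by about the square of the speed.

### 3.1. Extension to Zero-Mean Stochastic Disturbances

An *oracle of variance $\sigma^2$* answers a query $x$, using fresh randomness, with a vector $g$ such that $\mathbb Eg=\nabla\ell(x)$ and $\mathbb E|g-\nabla\ell(x)|^2\le\sigma^2$.

Let $\mathsf N(\sigma)$ be the least $N$ with the following property. In every dimension, some randomized algorithm makes at most $N$ queries and returns a point within distance $\frac12$ of $x_*$ with probability at least $\frac23$. It must do so for every such oracle and every $\ell\in\mathcal L(K,M)$ with $|x_*|\le1$. Queries may be adaptive and of any size.

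**Theorem 3.3.** *If $8\log(MK)\le c_\star K$ and $\sigma\ge1/K$, then*

$$c\,\frac{\sigma^2M^4K^7}{\log^4(MK)}\ \le\ \mathsf N(\sigma)\ \le\ C\sigma^2M^4K^7 .$$

The lower bound covers all algorithms, so momentum, averaging and restarts cannot reduce the exponent seven.

### 3.2. Relation to Input-to-State Stability

Inequality (1.1) implies an estimate of the form

$$|z_k-x_*|\le c_0\tau^k|z_0-x_*|+G\bar e \tag{3.1}$$

with gain $G=L_V/(1-\tau)$. Call $(c_0,\tau,G)$ *admissible* if (3.1) holds for all $k$ whenever $\ell\in\mathcal L(K,M)$, $|z_0-x_*|\le1$ and $\bar e\le1/G$.

**Corollary 3.4.** *Let $(MK)^8\le G\le\frac12e^{c_\star K}$.*

1. *The choice $c_0=3\sqrt K$ and $1-\tau=\log^2G/(1152M^2K^4)$ is admissible.*
2. *Every admissible triple satisfies $1-\tau\le C\log(2c_0)\log^2G/(M^2K^4)$.*

In particular, no choice of Lyapunov function gives (1.1) with $1-\tau$ of order $1/K$ and with both $c_0$ and $L_V$ subexponential in $K$.

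## 4. Proof of Theorem 3.1

The constant $c_\star\le1$ is chosen last. The hypotheses imply $8\log K\le c_\star K$, so we may assume that $K$ exceeds any given absolute constant.

### 4.1. The Upper Bound

We first show that symmetric linear dynamics can absorb a disturbance at a cost governed by their total variation.

**Lemma 4.1.** *Let $J_0,\dots,J_{K-1}$ be symmetric and positive semidefinite. Put $\kappa_k=\|J_{k+1}-J_k\|$ and assume $V=\sum_{k=0}^{K-2}\kappa_k\le\frac18$. There is a linear map from $(b_0,\dots,b_{K-1})$ to a solution $(\xi_0,\dots,\xi_K)$ of*

$$\xi_{k+1}=J_k\xi_k+b_k$$

*such that $\max|\xi_k|\le\Gamma\max|b_k|$, where $\Gamma=3K^{3/2}e^{3KV}$. If $V=0$, one can take $\Gamma=K$.*

*Proof.* If $V=0$, write $J=J_k$ and let $\Pi$ project onto the eigenspaces with eigenvalue at most one. The standard solution

$$\xi_k=\sum_{j<k}J^{k-1-j}\Pi b_j-\sum_{j\ge k}J^{k-1-j}(I-\Pi)b_j$$

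has the required bound, with negative powers taken on the range of $I-\Pi$.

In general, let $\mathcal A\xi=(\xi_{k+1}-J_k\xi_k)_{k<K}$. Set $J_K=J_{K-1}$ and $p_{-1}=p_K=0$. Then $(\mathcal A^*p)_k=p_{k-1}-J_kp_k$ for $0\le k\le K$. Define

$$s_k=\prod_{j<k}(1-2\kappa_j),\qquad \pi_k=\prod_{j=0}^ks_j,\qquad D_k=s_kJ_k,\qquad q_k=p_k/\pi_k,$$

with $\pi_{-1}=1$. Since $s_k\ge1-2V\ge e^{-3V}$, we have $e^{-3KV}\le\pi_k\le1$. Moreover $(\mathcal A^*p)_k=\pi_{k-1}g_k$, where $g_k=q_{k-1}-D_kq_k$.

Put $\Delta_k=q_{k-1}-q_k$. Symmetry of $D_k$ gives the identity

$$|g_k|^2=\langle D_k\Delta_k,\Delta_k\rangle+\langle(I-D_k)q_{k-1},q_{k-1}\rangle+\langle(D_k^2-D_k)q_k,q_k\rangle .$$

We drop the first term, which is nonnegative, and sum over $k$:

$$\|g\|_2^2\ge\sum_{k<K}\big\langle\big[(I-D_k)^2+D_k-D_{k+1}\big]q_k,q_k\big\rangle .$$

The choice of $s_k$ ensures $D_k-D_{k+1}\succeq\kappa_k(2D_k-I)$. Also, $\frac12(1-a)^2+\kappa(2a-1)\ge0$ for $a\ge0$ and $0\le\kappa\le\frac18$. It follows that $\sum_k|(I-D_k)q_k|^2\le2\|g\|_2^2$.

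Since $\Delta_k=g_k-(I-D_k)q_k$, we get $\|\Delta\|_2\le3\|g\|_2$. Using $q_{-1}=0$,

$$\|p\|_2\le\|q\|_2\le K\|\Delta\|_2\le3Ke^{3KV}\|\mathcal A^*p\|_2 .$$

Thus $\mathcal A$ has a right inverse of norm at most $3Ke^{3KV}$. Passing to maximum norms costs a factor $\sqrt K$. ∎

**Proposition 4.2.** *Let $\ell\in\mathcal L(K,M)$, and let $z_0,\dots,z_K$ be a window of length $S\le1/(8M)$. Let $\Gamma\ge3K^{3/2}e^{3MKS}$, or let $\Gamma=K$ if $S=0$. If $2M\Gamma^2\bar e\le1$, then*

$$|z_0-x_*|\le2S+6\Gamma\bar e .$$

*Proof.* The matrices $J_k=I-\nabla^2\ell(z_k)$ satisfy Lemma 4.1 with $V\le MS$. The sequence $z_k+\xi_k$ is a nominal trajectory exactly when $\xi_{k+1}=J_k\xi_k+b_k(\xi_k)$, where

$$b_k(\xi)=f(z_k+\xi)-f(z_k)-J_k\xi-e_k,\qquad |b_k(\xi)|\le\bar e+\tfrac M2|\xi|^2 .$$

Let $\rho=2\Gamma\bar e$, so that $\Gamma(\bar e+M\rho^2/2)\le\rho$. Compose $b$ with the linear map of Lemma 4.1. By Brouwer's theorem, this composition has a fixed point with $\max|\xi_k|\le\rho$. Assumption 2.2, applied to the resulting nominal trajectory, gives

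$$|z_0-x_*|\le S+\rho+\tfrac12(|z_0-x_*|+\rho).\qquad∎$$

*Proof of the upper bound in Theorem 3.1.* Put

$$\lambda=\log(1/\delta),\qquad S_0=\frac{\lambda}{12MK},\qquad\Gamma=3K^{3/2}\delta^{-1/4}. \tag{4.1}$$

Then $S_0\le1/(12M)$, $2M\Gamma^2\delta\le18/K\le1$ and $6\Gamma\delta\le\frac13$. By Proposition 4.2, a window that starts at distance more than $\frac12$ from $x_*$ has length more than $S_0$. By (2.2), it lowers $E$ by at least $S_0^2/(4K)-K\delta^2\ge S_0^2/(8K)$.

Since $E(z_0)\le\frac12$, the trajectory begins with at most $4K/S_0^2$ such windows. Hence $\mathsf T(\delta)\le4K^2/S_0^2$. ∎

### 4.2. A Loss with a Hidden Exit

The loss contains a long chain of coordinates $v_1,\dots,v_n$ that switch on one after another. While $v_i$ advances, a companion coordinate $t_i$ is first contracted and then expanded. The contraction erases the initial value of $t_i$ and leaves only the effect of a tiny bias $\eta$. The expansion magnifies that effect and pushes an exit coordinate $u$ towards the minimizer. Every nominal trajectory therefore exits quickly, but a trajectory for which the bias is cancelled can follow the whole chain.

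**Parameters.** Let $e^{-c_\star K}\le\eta\le(MK)^{-8}$. Large absolute constants $C_0,C_1,C_2$ will be chosen in this order. Set

$$H=\frac K{C_2},\quad h=\frac1{C_1H},\quad\Lambda=42\log\frac1\eta,\quad R=\frac{MH}\Lambda,\quad n=\lceil HR^2\rceil,\quad r=\frac1{2R}.$$

A small $c_\star$ makes $\Lambda$ and $H/\Lambda$ as large as we wish. In particular,

$$\Lambda\le H\le n\le(MK)^3,\qquad R\ge20,\qquad h\Lambda\le1/C_1,\qquad\eta\le n^{-2}\le h .$$

**Scalar functions.** Fix smooth functions on $\mathbb R$ as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\beta$ is odd, $0\le\beta'\le1$, $\beta(s)=s$ on $[-5,5]$, and $\beta=6$ on $[7,\infty)$.
- $a$ is nondecreasing, $a(s)=s-3$ on $[1,5]$, and $a'$ vanishes outside $[\frac12,7]$.

Put $\Phi=6(\beta+6)\ge0$ and $P(u)=\int_0^us\beta(s)\,ds$. Define $\nu$ by $\nu''(s)=\Psi(-s)$ and $\nu(0)=\nu'(0)=0$. Then $\nu=0$ on $[-\frac12,\infty)$, the value $\nu'(s)$ lies between $0$ and $s$, and $-\nu'(s)\ge|s|/2$ for $s\le-2$.

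**The loss.** Write $w=(u,v,t,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n-1}$, where $d\ge2n+1$. With the convention $v_0=1$, define

$$Z=\sum_{i=1}^n\Psi(v_{i-1})\Phi(v_i),\qquad A=\big(1-\Psi(|t|^2)\big)\sum_{i=1}^na(v_i)t_i^2,\qquad B=\beta\big(|t|^2+\Psi(v_n)\big).$$

These are the chain, the amplifier and the trigger for the exit. Next put

$$W_0=\tfrac12u^2+Z+\Lambda\big[P(u)+A+\beta(u)B\big]+\eta\sum_i\beta(t_i),\qquad W_1=C_0n+2Ru,$$

$$W=(1-\chi)W_0+\chi W_1-\Lambda\sum_i\nu(v_i),\qquad\chi(u)=\Psi(u/R),$$

$$F=\tfrac12|w|^2-\zeta W,\qquad\zeta(w)=1-\Psi\Big(\frac{\log|w|}{C_0\Lambda}\Big),\quad\zeta(0)=1 .$$

The cutoff $\zeta$ equals one for $|w|\le n^2$ and zero for $|w|\ge\bar R:=e^{C_0\Lambda}$. It serves to handle large queries in Appendix A. For an orthogonal matrix $Q$, let

$$\ell(x)=hr^2F(Q^\top x/r). \tag{4.2}$$

In the coordinates $w=Q^\top x/r$, gradient descent is $w^+=w-h\nabla F(w)$. The minimizer will be $w_*=(2R,0,0,0)$, so that $|x_*|=1$.

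**Lemma 4.3.** *For large $C_0$, we have $W_1\ge W_0$ when $R/2\le u\le R$, and $|W\nabla\zeta|\le|w|/4$ everywhere. For large $C_1$, the loss (4.2) satisfies Assumption 2.1.*

*Proof.* Each term of $Z$ involves at most two coordinates, and each coordinate occurs in at most two terms. Together with $|\Psi(s)|+|\Psi'(s)|\le C|s|$, this gives

$$0\le Z\le Cn,\qquad|\nabla Z|\le C\min\{\sqrt n,1+|v|\},\qquad\|\nabla^2Z\|+\|\nabla^3Z\|\le C .$$

The functions $A$ and $B$ are constant for $|t|\ge3$. They and their first three derivatives are bounded independently of $n$. The second and third derivatives of $P$ and $\nu$ are bounded as well. Hence the second and third derivatives of $W_0$ and of $\Lambda\sum\nu(v_i)$ are at most $C\Lambda$.

On the strip $R/2\le u\le R$ we have $|W_0|\le C(n+\Lambda R^2)\le Cn$. A large $C_0$ therefore gives $0\le W_1-W_0\le Cn$ there. Also $|\nabla(W_1-W_0)|\le C(\sqrt n+\Lambda R)$ on the strip, and $|\chi^{(j)}|\le CR^{-j}$. The product rule yields

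$$\|\nabla^2W\|\le CH,\qquad\|\nabla^3W\|\le C(\Lambda+H/R)\le C\Lambda .$$

For $|w|\ge n^2$ and $j=1,2,3$, we have

$$|W|\le C\Lambda|w|^2,\qquad|\nabla W|\le C\Lambda|w|,\qquad\|\nabla^j\zeta\|\le\frac C{C_0\Lambda|w|^j}.$$

Here $C$ does not depend on $C_0$, because $n$ is large. This proves the bound on $W\nabla\zeta$. It also gives $\|\nabla^2F\|\le CH$ and $\|\nabla^3F\|\le C\Lambda$. Finally, $\|\nabla^2\ell\|\le ChH=C/C_1$ and $\|\nabla^3\ell\|\le Ch\Lambda/r=2CM/C_1$. ∎

**Proposition 4.4.** *Every trajectory of $w^+=w-h\nabla F(w)$ satisfies*

$$|w(k)-w_*|\le C(1-h/2)^k|w(0)-w_*|,$$

*with $C$ independent of $C_2$. Consequently $\ell\in\mathcal L(K,M)$ for large $C_2$.*

*Proof.* We say that $k$ steps take *time* $kh$.

**Step 1: Large states.** The gradient of $W$ has component $-(6\Lambda-1)\min\{u,0\}$ along $u$ and components $-\Lambda\nu'(v_i)$ along $v_i$, up to a vector of norm at most $Cn$. In the update $w^+=(1-h)w+h\zeta\nabla W+hW\nabla\zeta$, these components only shrink their coordinates further. By Lemma 4.3,

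$$|w^+|\le(1-\tfrac34h)|w|+\tfrac14h\varrho$$

for a radius $\varrho=Cn$ with $4R\le\varrho<n^2$. The ball $|w|\le\varrho$ is therefore invariant. Outside it, $|w|$ contracts by the factor $1-h/2$.

In Steps 2–4 the trajectory starts in this ball, where $\zeta=1$.

**Step 2: The exit coordinate.** If $u\ge R$, each coordinate of $w-w_*$ is multiplied by a factor in $[0,1-h]$. The condition $u\ge R$ then persists. If $u<R$, the inequality $\chi'(W_1-W_0)\ge0$ gives

$$u^+-u\ge h\Big[(1-\chi)\Lambda\big(u\beta(u)+\beta'(u)B\big)+\chi\,(2R-u)\Big]\ge0 . \tag{4.3}$$

On $[R/2,R)$ the speed is at least $R$. Below $R/2$, the time spent in either of the intervals $[s,2s]$ and $[-2s,-s]$ is at most $h+1/(\Lambda\min\{s,1\})$.

Call $|u|\le\theta/\Lambda$ the *gate*, where $\theta\le\frac12$ is a small absolute constant fixed in Step 3. There are $O(\Lambda)$ dyadic scales between $\theta/\Lambda$ and $\varrho$. Summing over them shows that the time spent outside the gate before $u\ge R$ is at most $C$.

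**Step 3: Every trajectory leaves the gate.** Since $u$ is monotone, the gate is visited during a single interval of time. Suppose, after shifting the index, that $w(k)$ is in the gate for $0\le kh\le18$. Summing (4.3) gives

$$h\sum_{kh\le17}B(w(k))\le2\theta/\Lambda^2 . \tag{4.4}$$

In the gate, the companion coordinates obey

$$t_i^+=(1+h\gamma_i)t_i+h\eta\beta'(t_i), \tag{4.5}$$

where $|\gamma_i|\le C\Lambda$. If $|t|^2\le\frac12$, then moreover $|\gamma_i-2\Lambda a(v_i)|\le2$.

We claim that

$$|t(k)|^2<1/\Lambda\qquad\text{for }kh\le16 . \tag{4.6}$$

Whenever $|t|^2\ge1/(4\Lambda)$, equation (4.5) gives $|t^+|\ge(1-C'h\Lambda)|t|$, with $C'\ge1$ independent of $\theta$. If (4.6) failed, we would thus have $B\ge1/(4\Lambda)$ for time at least $1/(2C'\Lambda)$. This contradicts (4.4) when $\theta<1/(16C')$.

The chain coordinates obey $v_i^+=v_i+h\mu_i$, where

$$\mu_i=-v_i+\Psi(v_{i-1})\Phi'(v_i)+\Big[\Psi'(v_i)\Phi(v_{i+1})-\Lambda\nu'(v_i)+\Lambda\partial_{v_i}A\Big]+\Lambda u\,\partial_{v_i}B .$$

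The term containing $v_{i+1}$ is absent for $i=n$. The three bracketed terms are nonnegative. For small $\theta$, the last term has absolute value at most $C\theta\le\frac12$. Hence $\mu_i\ge\frac12$ whenever $v_{i-1}\ge1$ and $v_i\le5$. A coordinate above $5$ cannot fall below $1$ in one step. So every condition of the form $v_1,\dots,v_j\ge1$ persists.

If all $v_j(0)\ge1$, then $B\ge1$ throughout, contradicting (4.4). Otherwise, let $i$ be the first index with $v_i(0)<1$. While $v_i\le-2$ we have $\mu_i\ge\Lambda|v_i|/2$. Since $|v_i(0)|\le\varrho\le1/\eta$, this phase takes time at most one. After it, $v_i$ exceeds $5$ within time $14+h$. Thus (4.6) holds during the entire passage.

Let $k_0,k_1,k_2$ be the first indices at which $v_i\ge1$, $v_i\ge3$ and $v_i>5$, respectively. We have $v_i(k_0)\le1+Ch$. For $k_0\le k<k_2$,

$$\mu_i=6-v_i+\Lambda t_i^2\in[1,6],\qquad|\gamma_i-2\Lambda(v_i-3)|\le2 .$$

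Each half of the passage takes time at most $3$. Each of the intervals $[1,2]$ and $[4,5]$ is occupied for time at least $\frac17$. Since $h|\gamma_i|\le\frac12$, it follows that

$$\Pi_1:=\prod_{k_0\le k<k_1}(1+h\gamma_i)\le e^{6-2\Lambda/7}=e^6\eta^{12},$$

$$\Pi_2:=\prod_{k_1\le k<k_2}(1+h\gamma_i)\ge e^{\Lambda/14-12}=e^{-12}\eta^{-3}.$$

For the second bound we used $\log(1+s)\ge s/2$ on $[0,\frac12]$ and $\log(1+s)\ge2s$ on $[-\frac12,0]$.

During the passage, the factors $1+h\gamma_i$ in (4.5) are positive and every additive term equals $h\eta\ge\eta^2$. Therefore

$$t_i(k_1)\ge\eta^2-\Pi_1\ge\eta^2/2,\qquad t_i(k_2)\ge\Pi_2\,\eta^2/2>1 .$$

This contradicts (4.6). Together with Step 2, we conclude that $u\ge R$ is reached within time $C$.

**Step 4: Bounded overshoot.** Before $u\ge R$, neither $|u-2R|$ nor $|y|$ increases. If $|t|\ge3$, then $|t^+|\le(1-h)|t|+h\eta\sqrt n\le|t|$. Otherwise $|t^+|\le3+Ch\Lambda\le4$.

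For the chain coordinates, let $\psi(s)=\min\{|s|,\frac14\}+\max\{|s|-8,0\}$. This function is $1$-Lipschitz, nondecreasing in $|s|$, and satisfies $|s|/32\le\psi(s)\le|s|$. If $v_i\in[\frac12,7]$, then $v_i$ moves by at most $Ch\Lambda\le\frac14$, so $\psi(v_i)$ does not change. Otherwise $\partial_{v_i}A=\partial_{v_i}B=0$, and so $\psi(v_i^+)\le\psi(v_i)+h|\partial_iZ|$.

Since $|\nabla Z|\le C(1+|v|)$, the quantity $1+|(\psi(v_i))_i|$ grows by a factor of at most $1+Ch$ per step. Hence $|v(k)|\le C(1+|v(0)|)$ before $u\ge R$. A starting point with $u<R$ has $|w(0)-w_*|\ge R$. Its distance to $w_*$ therefore grows by at most a constant factor in this phase.

**Step 5: Conclusion.** A trajectory has at most three phases: contraction outside the ball, a phase of bounded duration and overshoot, and contraction in $u\ge R$. In the first phase, $|w|$ and $|w-w_*|$ agree within a factor of two. Each transition step at most doubles $|w-w_*|$, because the update is $2$-Lipschitz and fixes $w_*$. This proves the estimate. Since $hK=C_2/C_1$, a large $C_2$ gives Assumption 2.2 and the decay stated in Theorem 3.1. ∎

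### 4.3. The Lower Bound and the Corollary

*Proof of the lower bound in Theorem 3.1.* Take $\eta=\delta$, $d=2n+1$, $Q=I$ and $z_0=0$. Let the constant disturbance $e$ equal $-hr\eta$ in each coordinate $t_i$ and zero elsewhere. Then $|e|=hr\eta\sqrt n\le\delta$.

At $u=0$, $t=0$ and $v_n\le\frac12$, we have $\partial_uW=0$ and $\partial_{t_i}W=\eta$. The disturbance cancels this bias. As long as $v_n\le\frac12$, the trajectory therefore satisfies

$$u=0,\qquad t=0,\qquad v^+=(1-h)v+h\nabla Z(v).$$

Here $0\le v_i\le C$, so $\nu$ and the cutoff are inactive.

The coordinate $v_i$ stays at zero until $v_{i-1}>\frac12$. It then gains at most $6h$ per step until it exceeds $\frac12$. Consequently,

$$|z_k-x_*|\ge1\qquad\text{for all }k\le\frac n{12h}. \tag{4.7}$$

Finally, $n/h\ge H^2R^2\ge cM^2K^4/\log^2(1/\delta)$. ∎

*Proof of Corollary 3.4.* For part 2, apply (3.1) to the trajectory in (4.7) with $\delta=1/(2G)$ and $k=\lfloor n/(12h)\rfloor$. This gives $c_0\tau^k\ge\frac12$, so $1-\tau\le\log(2c_0)/k$.

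For part 1, use (4.1) with $\delta=1/G$. If a window starting at $z$ has length $S\le S_0$, then Proposition 4.2 and (2.1) give $S^2\ge E(z)/4-9\Gamma^2\bar e^2$. Hence every window with $E(z)\le1$ satisfies $S^2\ge S_0^2E(z)-9\Gamma^2\bar e^2$. We insert this in (2.2) and iterate. Allowing an increase of $K\bar e^2$ within a window, we obtain

$$E(z_k)\le\Big(1-\frac{S_0^2}{4K}\Big)^{\lfloor k/K\rfloor}E(z_0)+\frac{13\,\Gamma^2\bar e^2}{S_0^2}.$$

The last term is below $\frac12$, so $E\le1$ persists by induction. Now (2.1) yields (3.1) with $c_0=3\sqrt K$ and $1-\tau=S_0^2/(8K^2)$. The gain is at most $11\sqrt K\,\Gamma/S_0\le396MK^3G^{1/4}\le G$. ∎

## 5. Applications to Learning Algorithms

### 5.1. Example: Event-Based Communication

Suppose that gradient descent uses stored gradient coordinates, initially zero. A coordinate is retransmitted when it differs from its stored value by more than $\Delta$, where $e^{-c_\star K}\le\Delta\le(MK)^{-10}$.

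Use (4.2) with $Q=I$ and $\eta=\Delta/(hr)$. This is allowed because $1\le1/(hr)\le MK^2$. Starting from the origin, the derivatives along $u$ and $t$ are never transmitted while $v_n\le\frac12$. Each $v_i$ stays in $[-\eta,C]$ and remains zero until $v_{i-1}>\frac12$. It then gains at most $7h$ per step until it exceeds $\frac12$.

As in (4.7), the event-based method needs at least $cM^2K^4/\log^2(1/\Delta)$ iterations to halve the distance. With full communication it needs at most $K$.

### 5.2. Example: Sensitivity to One Data Point

Let $(MK)^8\le m\le e^{c_\star K}$, and take $\ell$ and $e$ from Section 4.3 with $\delta=1/m$. Consider $m$ data points, each with loss $\ell$. Replace one of them by a point with loss $\ell(x)-m\langle e,x\rangle$. This changes its gradient by at most one.

Gradient descent on the new empirical loss is exactly the disturbed iteration. By (4.7), the two runs from the origin are at distance at least $\frac12$ for all

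$$K\le k\le cM^2K^4/\log^2m .$$

Thus nominal convergence does not imply stability of the iterates on the nominal time scale, even for exponentially large data sets.

## 6. Conclusions

The exponential gain in [8] is necessary if the nominal rate is to be preserved, even for gradient descent with a Lipschitz Hessian and bounded overshoot. For that algorithm smaller gains are possible, and Theorem 3.1 and Corollary 3.4 determine their cost in convergence speed.

The lower bounds use a dimension that grows polynomially with the parameters, and we do not settle the case of fixed dimension. Theorem 3.3 leaves a factor $\log^4(MK)$. Its lower bound uses noise whose distribution depends on the query, so it does not cover additive isotropic Gaussian noise.

## Appendix A. Analysis under Stochastic Disturbances

### A.1. The Upper Bound in Theorem 3.3

A constant sequence $z_k=x$ is a window of length zero with $e_k=\nabla\ell(x)$. Proposition 4.2 with $\Gamma=K$ therefore gives

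$$|\nabla\ell(x)|\le\frac1{12MK^2}\quad\Longrightarrow\quad|x-x_*|\le6K|\nabla\ell(x)|\le\tfrac12 . \tag{A.1}$$

To find such a point we use the method of Cutkosky and Mehta [5], and include their short analysis for completeness. Set

$$\varepsilon=\frac1{252MK^2},\qquad\alpha=\frac{\varepsilon^2}{\sigma^2},\qquad\gamma=\alpha\sqrt{\varepsilon/M},\qquad N=\Big\lceil\frac1{\gamma\varepsilon}\Big\rceil .$$

Since $\sigma\ge1/K$, we have $\alpha\le1$ and $\gamma\le\varepsilon$. Let $x_0=0$, and let $m_0$ be the mean of $\lceil1/\alpha\rceil$ oracle answers at $x_0$. Iterate

$$x_{k+1}=x_k-\gamma\frac{m_k}{|m_k|},\qquad m_{k+1}=(1-\alpha)m_k+\alpha g_k,$$

where $g_k$ is an oracle answer at $x_k+(x_{k+1}-x_k)/\alpha$. If $m_k=0$, use any unit direction.

Put $d_k=m_k-\nabla\ell(x_k)$. Taylor expansion at $x_k$ shows that $d_{k+1}$ is the sum of $(1-\alpha)d_k$, $\alpha$ times the fresh noise, and a remainder of norm at most $M\gamma^2/\alpha$. Hence

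$$\mathbb E|d_k|\le2\sigma\sqrt\alpha+M\gamma^2/\alpha^2=3\varepsilon .$$

Smoothness gives $\ell(x_{k+1})\le\ell(x_k)-\gamma|\nabla\ell(x_k)|+2\gamma|d_k|+\gamma^2/2$. Summing and using $E(0)\le\frac12$, we find $N^{-1}\sum_{k<N}\mathbb E|\nabla\ell(x_k)|\le7\varepsilon$.

By Markov's inequality, a uniformly chosen iterate satisfies the hypothesis of (A.1) with probability at least $\frac23$. The number of queries is $O(\sigma^2\sqrt M\,\varepsilon^{-7/2})=O(\sigma^2M^4K^7)$. ∎

### A.2. The Lower Bound in Theorem 3.3

Use (4.2) with $\eta=(MK)^{-8}$ and a Haar-distributed $Q$. By Proposition 4.4, every realization belongs to $\mathcal L(K,M)$.

**The oracle.** For $0\le j\le n$, define

$$F_j(w)=\tfrac12|w|^2-\zeta(w)\Big[Z(v_1,\dots,v_j,0,\dots,0)-\Lambda\sum_{i\le j}\nu(v_i)\Big].$$

This function depends only on $|w|$ and $v_1,\dots,v_j$. Let $j(w)=\max\{i\ge1:|v_i|>\frac12\}$, with $\max\emptyset=0$. Put

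$$\mathcal R=\{w:\ |u|\le\eta,\ \max_i|t_i|\le\eta,\ j(w)<n\}.$$

Let $w\in\mathcal R$ and $j=j(w)$. The functions $\Psi$, $\nu$ and their derivatives vanish on $[-\frac12,\frac12]$. Hence, at $w$, we have $\nabla F_{j+1}=\nabla F_n$ and $|\nabla F_{j+1}-\nabla F_j|\le C$. Also

$$F-F_n=-\zeta\Big[\tfrac12u^2+\Lambda\big(P+A+\beta(u)B\big)+\eta\sum_i\beta(t_i)\Big]$$

near $w$. Since $|u|\le\eta$ and $|t|\le\sqrt n\,\eta$, this gives $|\nabla F-\nabla F_{j+1}|\le C\Lambda\sqrt n\,\eta$ at $w$.

Let $\omega$ and $\omega'$ be independent Bernoulli variables with means $p$ and $p/n$. On $\mathcal R$, set

$$\hat g=\nabla F_j+\frac\omega p(\nabla F_{j+1}-\nabla F_j)+\frac{n\omega'}p(\nabla F-\nabla F_{j+1}). \tag{A.2}$$

Elsewhere set $\hat g=\nabla F$. The oracle returns $hrQ\hat g$. It is unbiased, and because $\Lambda n\eta\le1$, its variance is at most $C_3h^2r^2/p$ for an absolute constant $C_3$.

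Choose $p=C_3h^2r^2/\sigma^2$. Since $\sigma\ge1/K$, we have $p\le C/R^2\le1$ for small $c_\star$.

**What an algorithm can learn.** Consider an algorithm making $N=\lfloor n/(20p)\rfloor$ queries, and take

$$d\ge n+200(N+1)(2n+1)\bar R^2/\eta^2 .$$

Let $I_m=\omega_1+\dots+\omega_m$. By Markov's inequality and a union bound, with probability at least $0.9$ we have $I_N<n$ and $\omega'_m=0$ for all $m$. Fix such coin values and the algorithm's internal randomness. Let $q_i$ be the column of $Q$ belonging to $v_i$.

Define a simulated run that answers the $m$-th query by (A.2), with $\omega'=0$ and with $j$ replaced by

$$j'=\max\{1\le i\le I_{m-1}:|v_i|>\tfrac12\}.$$

In the original coordinates, this answer depends only on the query and $q_1,\dots,q_{I_m}$. By induction, the $m$-th simulated query depends only on $q_1,\dots,q_{I_{m-1}}$.

Given these columns, every other column of $Q$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. If the query has $|w|\le\bar R$, its coordinate along such a column exceeds $\eta$ in absolute value with probability at most $\bar R^2/(\eta^2(d-n))$. By a union bound, with probability at least $0.95$ this happens for no query and none of the remaining coordinates among $u,v,t$.

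On this event each simulated query is of one of two kinds. Either $|w|>\bar R$, and both oracles have $\hat g=w$, or $w\in\mathcal R$ and $j(w)=j'$. The real and simulated runs therefore coincide.

The simulated output $\hat x$ depends only on $q_1,\dots,q_{I_N}$, while $x_*$ is the column of $Q$ belonging to $u$. Success requires $|\hat x|\le\frac32$ and $\langle\hat x,x_*\rangle\ge\frac12$. This has probability at most $9/(d-n)\le0.05$.

Averaged over $Q$, the algorithm succeeds with probability at most $0.2$. The same bound then holds for some fixed $Q$. We conclude that

$$\mathsf N(\sigma)\ge\frac n{20p}\ge c\,\sigma^2H^3R^4\ge c\,\frac{\sigma^2M^4K^7}{\log^4(MK)} .\qquad∎$$
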